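# Perfect graph matching without common latent positions (and its sharp limits)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Andersson, Viechnicki and Lyzinski proved that $m$ Random Dot Product Graphs with the same $d$-dimensional latent positions can be perfectly matched without edge correlation. They asked what happens when the positions differ across graphs. We answer this when the $m$ positions of a vertex are unknown $C^\beta$ functions, in general position, of a $D$-dimensional hidden state. Up to logarithmic factors, the largest number of unseeded vertices that can be perfectly aligned in $n$-vertex graphs is $\min\{n,n^{\alpha_*}\}$, where
$$\alpha_*=\min\Big\{\frac d2,\ \frac{md-D}{m-1}\Big\}\cdot\min\Big\{\frac12,\ \frac\beta D\Big\}.$$
The lower bound holds for all algorithms. A polynomial-time algorithm attains it for every such model when $m\ge3$, and for generic models when $m=2$. In particular, three *pairwise independent* graphs can be matched with the same exponent $d/4$ as graphs with identical positions, and with no seeds when $d\ge5$.

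## 1 Introduction

Networks recorded on one set of entities often measure different things. Structural and functional connectomes describe the same brain regions, and similarity graphs in two languages describe the same sentences. A joint analysis needs the vertex correspondence, which graph matching tries to recover. Most guarantees for matching assume that corresponding edges are correlated; see, for example, [2].

Qi et al. [1] removed that assumption for Random Dot Product Graphs (RDPGs). Given $s$ seeds, their `OmniMatch` algorithm perfectly aligns $s^\alpha$ further vertices for any $\alpha<\min\{2,d/4\}$. Their theorem requires each vertex to have the same latent position in every graph, and their Remark 5 leaves open the case where the positions differ globally.

In this paper we determine how far that requirement can be weakened. Equality of $m$ positions amounts to $(m-1)d$ scalar equations. We replace these by $k$ unknown smooth equations and obtain three conclusions.

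- **Half of the equations suffice.** The exponent $d/4$ survives when $k\ge(m-1)d/2$ and the relation is smooth enough (and generic, if $m=2$). For smaller $k$ the exponent is $k/(2(m-1))$.
- **Not knowing the relation has a sharp price.** The exponent is unaffected if the relation has at least $D/2$ derivatives, where $D=md-k$. With $\beta<D/2$ derivatives it is multiplied by $2\beta/D$.
- **For two graphs, curvature helps.** A generic smooth relation has exponent $\min\{d/4,k/2\}$, whereas $k$ shared coordinates give only $k/4$.

Section 1.1 gives the model, and Section 1.2 gives the matching problem and earlier work. Section 2 presents the algorithm `RelMatch` and the main theorems. Section 3 gives examples, and Section 4 discusses limitations. Proofs are in the Appendix.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The norm $\|\cdot\|$ is Euclidean or spectral, $B_r(z)$ is a closed ball, $E^{+r}$ is the closed $r$-neighborhood of a set $E$, and $\nabla f$ is a Jacobian. A point $p\in\mathbb R^{md}$ has blocks $p^{(1)},\dots,p^{(m)}\in\mathbb R^d$, and $p^I$ collects the blocks indexed by $I\subseteq[m]$.

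The integers $m\ge2$, $d\ge1$, $d\le D<md$, $\beta\ge2$ and the real number $L\ge1$ are fixed. Constants $c,C>0$ depend only on these. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over the models considered.

### 1.1 Random graph models and embeddings

We use the RDPG of [3], with one latent position for each vertex in each graph.

**Definition 1 (Linked RDPGs).** Let $F$ be a distribution on $\mathbb R^{md}$, and let $X_v=(X_v^{(1)},\dots,X_v^{(m)})$, $v\in[n]$, be i.i.d. with law $F$. Given these vectors, the symmetric hollow matrices $A^{(1)},\dots,A^{(m)}$ have mutually independent above-diagonal entries
$$A^{(a)}_{vw}\sim\mathrm{Bernoulli}\big(\langle X^{(a)}_v,X^{(a)}_w\rangle\big).$$

The model of [1] is the case $X_v^{(1)}=\dots=X_v^{(m)}$.

**Definition 2 (Adjacency Spectral Embedding).** Let $\hat S$ be the diagonal matrix of the $d$ largest eigenvalues of $A$, and let $\hat U$ hold corresponding orthonormal eigenvectors. The embedding of $A$ is $\hat U|\hat S|^{1/2}$.

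### 1.2 Alignment and matching

There are $s\ge0$ seeds and a set $\mathcal U$ of $u=n-s$ unseeded vertices. We observe each $A^{(a)}$ after relabeling $\mathcal U$ by an independent uniform permutation $\pi_a$.

Two $m$-tuples of labels *clash* if they agree in some position. An algorithm outputs $u$ pairwise non-clashing tuples from $\mathcal U^m$. A vertex $v$ is *correctly matched* if $(\pi_1(v),\dots,\pi_m(v))$ is among them. The *accuracy* is the fraction of $\mathcal U$ that is correctly matched, and the matching is *perfect* if the accuracy is one.

The closest earlier results concern point clouds.

- For two noisy copies of a cloud, perfect matching is limited by swaps of nearby points [4, 5]. This is the source of our term $d/2$.
- For two databases with a known joint law, Cullina, Mittal and Kiyavash [6] bound all cycles by 2-cycles through a Schatten norm inequality, which we borrow.
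- Wee et al. [7] showed that a third view can make matching possible.
- Wang and Hu [8] showed that, for known laws, almost exact matching of several views is governed by shared information. Our term $k/(m-1)$ is its dimensional counterpart. They also treat a parity law, and find the exact recovery threshold for scalar Gaussian views with one known near-linear constraint, an analogue of our case $d=k=1$.
- Unknown rotations are treated in [5, 9]. Huang et al. [10] match two high-dimensional geometric graphs under the single curved constraint $\langle x,y\rangle=\rho$. They observe that long cycles, rather than swaps, are the obstruction there.

Thus the two obstructions in Theorem 1(a) are known for point clouds, and that part transfers them to graphs. To our knowledge, the attainment of these bounds for an unknown nonparametric relation, the sharp dependence on its smoothness, and the generic two-graph exponent are new, even for point clouds.

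## 2 RelMatch

When latent positions differ across graphs, distances between embedded points of different graphs need not be informative. `RelMatch` instead searches for small polynomial surfaces that pass close to many tuples. Its inputs are the graphs, the seeds and $(d,D,\beta,L)$. Set
$$\varepsilon=\max\{n^{-1/2},n^{-\beta/D}\},\qquad h=\varepsilon^{1/\beta}\log n,\qquad \xi=h^\beta\log n=\varepsilon\log^{\beta+1}n .$$

**i.** Embed each graph separately. The *candidates* are the $s$ seed tuples $(v,\dots,v)$ and all tuples in $\mathcal U^m$. For a candidate $\tau$, let $\hat X_\tau\in\mathbb R^{md}$ have as its $a$-th block the embedding of $\tau_a$ in graph $a$.

**ii.** List all *patches*. A patch is a polynomial map $g:\mathbb R^D\to\mathbb R^{md}$ of degree less than $\beta$, with coefficients in $n^{-1}\mathbb Z\cap[-2dL,2dL]$. We require that, for every nonempty $I\subseteq[m]$, all $\min\{|I|d,D\}$ singular values of $\nabla g^I(0)$ are at least $1/(2L)$. A candidate $\tau$ *fits* $g$ if $\|\hat X_\tau-g(z)\|\le\xi$ for some $z\in B_{2h}(0)\cap n^{-1}\mathbb Z^D$.

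**iii.** For each patch, greedily choose a maximal non-clashing family of candidates that fit it. Call the patch *heavy* if this family has at least $nh^D/(2mL)$ members.

**iv.** Let $\mathcal L$ be the set of tuples in $\mathcal U^m$ that fit some heavy patch.

**v.** While some vertex of some graph lies in exactly one tuple of $\mathcal L$, output that tuple, and delete it and all tuples that clash with it. Group any remaining vertices arbitrarily.

There are polynomially many candidates and patches, so the running time is polynomial in $n$. Counting points near small model pieces is an idea from filament detection [11], and step v is Karp–Sipser leaf removal [12].

### 2.1 Theoretical analysis

The first assumption is the inner product condition of [1].

**Assumption 1.** For each $a$ and all $x,y$ in the support of $X_v^{(a)}$, we have $1/L\le\langle x,y\rangle\le1-1/L$.

**Assumption 2.** We have $X_v=f(Z_v)$ for i.i.d. hidden states $Z_v\in\mathbb R^D$ with law $\mu$, where:

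- **i.** $\mu$ has support $\Omega\subseteq B_L(0)$ and density at most $L$, and $\mu(B_r(z))\ge r^D/L$ for $z\in\Omega$ and $r\le1$;
- **ii.** $f:\mathbb R^D\to\mathbb R^{md}$ is $C^\beta$, and its partial derivatives of orders $0,\dots,\beta$ are bounded by $L$;
- **iii.** (general position) for $z\in\Omega$ and nonempty $I\subseteq[m]$, all $\min\{|I|d,D\}$ singular values of $\nabla f^I(z)$ are at least $1/L$.

The map $f$ need not be injective, and $\Omega$ need not be connected. Common latent positions correspond to $D=d$ and $f(z)=(z,\dots,z)$. Define
$$k=md-D,\qquad \gamma_0=\frac{k}{m-1},\qquad \gamma=\min\Big\{\frac d2,\gamma_0\Big\}.$$
Then $\gamma_0\le d$ and $n^{\alpha_*}=\varepsilon^{-\gamma}$.

To express that $f$ is unknown, we use a small neighborhood of it. Let $\mathcal N_n(f)$ be the set of maps $f'$ with $\sup\|f'-f\|\le n^{-\beta/D}$ such that $(f',\mu)$ satisfies both assumptions with $2L$ in place of $L$.

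**Theorem 1 (Lower bound).** *Consider any algorithm.*

*(a) Let $F$ satisfy Assumption 1 and $F(B_r(p))\le Lr^D$ for all $p$ and $r$. The algorithm may know $F$. If $u/n^{\gamma/2}\to\infty$, the probability of a perfect matching tends to zero. If $u/n^{\gamma_0/2}\to\infty$, the expected accuracy tends to zero.*

*(b) Let $(f,\mu)$ satisfy Assumptions 1 and 2. If $u/n^{\gamma\beta/D}\to\infty$, the infimum over $f'\in\mathcal N_n(f)$ of the probability of a perfect matching tends to zero. If $u/n^{\gamma_0\beta/D}\to\infty$, the same holds for the expected accuracy.*

Assumption 2 implies the ball condition in (a) with another constant; see (2) below. Together, the two parts rule out perfect matching for $u\gg\varepsilon^{-\gamma}$ and nonvanishing accuracy for $u\gg\varepsilon^{-\gamma_0}$. The next theorem attains these bounds. Put $c_0=(\beta+1)d+3$.

**Theorem 2 (Upper bound).** *The following hold for `RelMatch`, uniformly over models satisfying Assumptions 1 and 2.*

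*(a) If $u\le\varepsilon^{-\gamma_0}/\log^{c_0}n$, the expected accuracy tends to one.*

*(b) If $m\ge3$ and $u\le\varepsilon^{-\gamma}/\log^{c_0}n$, the matching is perfect w.h.p. In particular, no seeds are needed when $\alpha_*>1$.*

For two graphs, the dimensions alone do not determine the answer. Given $T\in\mathbb R^{d\times(d+1)^2}$, write $T(x,y)=T[(1,x)\otimes(1,y)]$. For small $T$, define $f_T=(f^{(1)},f_T^{(2)})$ by the linear equation
$$f_T^{(2)}+T(f^{(1)},f_T^{(2)})=f^{(2)} .$$
There is a constant $t_0>0$ such that, for $\|T\|\le t_0$, the pair $(f_T,\mu)$ is well defined and satisfies both assumptions with $2L$.

**Theorem 3 (Two graphs).** *Let $m=2$, and let $(f,\mu)$ satisfy Assumptions 1 and 2.*

*(a) If $u\le\varepsilon^{-k/2}/\log^{c_0}n$, `RelMatch` is perfect w.h.p. In the shared-coordinate model of Section 3.2, every algorithm fails to be perfect w.h.p. when $u/n^{k/4}\to\infty$.*

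*(b) For Lebesgue-almost every $T$ with $\|T\|\le t_0$, if $u\le\varepsilon^{-\gamma}/\log^{c_0}n$, then `RelMatch` (run with $4L$) is perfect w.h.p., uniformly over $\mathcal N_n(f_T)$.*

**Remark 1.** If $D\ge(m+1)d/2$, then $\gamma=\gamma_0$. The transition in Theorems 2(b) and 3(b) then goes from perfect matching to vanishing accuracy within a polylogarithmic factor in $u$.

## 3 Examples

The map $\iota(x)=(\vec1+x)/(3\sqrt d)$ sends $[0,1]^d$ to a cube whose inner products lie in $[1/9,4/9]$. The maps below satisfy Assumption 2 for every $\beta$, with a suitable $L$, after a smooth cutoff away from $\Omega$. We take $\beta\ge D/2$ unless stated otherwise.

### 3.1 Matching independent graphs

Let $2\le t<m$. For independent $Y_0,\dots,Y_{t-1}$ uniform on $[0,1)^d$, use the Reed–Solomon construction
$$X^{(a)}=\iota\Big(\sum_{i=0}^{t-1}a^iY_i \bmod 1\Big),\qquad a\in[m].$$
Any $t$ rows of the Vandermonde matrix $(a^i)$ form a nonsingular integer matrix, and such a matrix preserves the uniform law on the torus. Hence **any $t$ of the graphs are mutually independent**. In particular, a method that aligns two of the graphs using only those two gets one unseeded vertex right on average.

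Up to a null set, $[0,1)^{td}$ splits into finitely many convex polytopes on which the integer parts above are constant. Translate these polytopes apart to form $\Omega$. The map is then affine near each piece, and the Vandermonde property gives general position with $D=td$. Therefore
$$\alpha_*=\frac d4\,\min\Big\{1,\frac{2(m-t)}{m-1}\Big\}.$$

This equals $d/4$ exactly when $t\le(m+1)/2$. For $m=3$, $t=2$ and $d\ge5$, three pairwise independent graphs are perfectly matched with no seeds.

No other construction has a better exponent. Indeed, $t$-wise independent positions with bounded densities satisfy $F(B_r(p))=O(r^{td})$, so Theorem 1(a) applies to all of them.

To see the effect of smoothness, take $m=3$, $t=2$ and $d=10$, so that $\alpha_*=\beta/4$ for $\beta\le10$. If the relation is known to have five bounded derivatives, no seeds are needed. With only three, all but $n^{3/4+o(1)}$ vertices must be seeds in the worst case.

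### 3.2 Flat and curved relations between two graphs

In the *shared-coordinate model*, $X^{(1)}=\iota(Y_0,Y_1)$ and $X^{(2)}=\iota(Y_0,Y_2)$. Here $Y_0\in[0,1]^k$ and $Y_1,Y_2\in[0,1]^{d-k}$ are independent and uniform. By Theorem 3(a), its exponent is $k/4$.

For a curved relation with $d=2$ and $k=1$, let $Z$ be uniform on $[0,1]^3$ and set
$$X^{(1)}=\iota(Z_1,Z_2),\qquad X^{(2)}=\iota\big((Z_1+Z_2Z_3)/2,\ Z_3\big).$$
The first graph sees a point, and the second sees a line through that point. Two distinct lines meet at most once, so a swap now requires two coincidences rather than one.

Appendix A.5 verifies that this model has exponent $1/2$, the same as for identical positions. Three independent copies give $d=6$, $k=3$ and perfect matching with no seeds. By contrast, three shared coordinates allow at most $n^{3/4+o(1)}$ unseeded vertices.

## 4 Discussion

The exponent $d/4$ of [1] does not rely on the graphs resembling one another. Under Assumption 2, the optimal exponent is determined by $m$, $d$, the number of equations linking the latent positions, and their smoothness. For two graphs it also depends on the shape of the relation.

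Our bounds differ by logarithmic factors, so they do not decide seedless matching when $\alpha_*=1$. The running time is a polynomial of large degree, and we make no practical claim for `RelMatch`. Sparse graphs and relations outside general position are not covered by the upper bounds.

## References

[1] T. Qi, V. Andersson, P. Viechnicki, V. Lyzinski. Asymptotically perfect seeded graph matching without edge correlation (and applications to inference). arXiv:2506.02825.

[2] Y. Wu, J. Xu, S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. *IEEE Trans. Inf. Theory*, 2022.

[3] S. Young, E. Scheinerman. Random dot product graph models for social networks. *WAW*, 2007.

[4] D. Kunisky, J. Niles-Weed. Strong recovery of geometric planted matchings. arXiv:2107.05567.

[5] H. Wang, Y. Wu, J. Xu, I. Yolou. Random graph matching in geometric models: the case of complete graphs. arXiv:2202.10662.

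[6] D. Cullina, P. Mittal, N. Kiyavash. Fundamental limits of database alignment. arXiv:1805.03829.

[7] T. L. H. Wee, K. Y. Yang, Z. Fan, C. Mao. Geometric planted matchings in high dimensions: the power of multiple views. arXiv:2607.09026.

[8] R. Wang, J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892.

[9] X. Niu, T. Schramm, J. Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538.

[10] D. Huang, A. Jiao, S. Li, Z. Li. Graph matching in random geometric graphs II: information-theoretic limits. arXiv:2612.38487.

[11] E. Arias-Castro, D. Donoho, X. Huo. Adaptive multiscale detection of filamentary structures in a background of uniform random points. *Ann. Statist.*, 2006.

[12] R. Karp, M. Sipser. Maximum matchings in sparse random graphs. *FOCS*, 1981.

[13] V. Lyzinski, D. Sussman, M. Tang, A. Athreya, C. Priebe. Perfect clustering for stochastic blockmodel graphs via adjacency spectral embedding. *Electron. J. Statist.*, 2014.

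[14] P. Erdős, P. Tetali. Representations of integers as the sum of $k$ terms. *Random Struct. Algorithms*, 1990.

[15] Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 1973.

[16] B. Hunt, V. Kaloshin. How projections affect the dimension spectrum of fractal measures. *Nonlinearity*, 1997.

## Appendix A: Proofs of main results

**Proof road map:** Section A.1 bounds the probability that a false tuple lies near a surface in general position. Section A.2 shows that $\mathcal L$ contains every true tuple, and only tuples near the true surface. Section A.3 proves the lower bounds. Sections A.4 and A.5 show that leaf removal then succeeds.

Except in the lower bounds, we name vertices by their true labels. A tuple $\tau$ is then *true* if it is constant and *false* otherwise. We put $X_\tau=(X^{(1)}_{\tau_1},\dots,X^{(m)}_{\tau_m})$.

### A.1 Geometric preliminaries

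Call a map $g$ *regular at $z_0$* if, for some constant $\Lambda$, its first and second derivatives are bounded by $\Lambda$ on $B_1(z_0)$ and it satisfies Assumption 2(iii) at $z_0$ with $\Lambda$ in place of $L$.

Patches are regular at $0$. For any small enough constant $\rho>0$, the map $f$ is regular at every point of $\Omega'=\Omega^{+\rho}$. Set $\mathcal K=f(\Omega')$.

**Lemma 1.** *Let $g$ be regular at $z_0$. There is a constant $R_0>0$ such that, for $0<r\le R\le R_0$, $I\subseteq[m]$ and any $y$, the set*
$$\{z\in B_R(z_0):\|g^I(z)-y\|\le r\}$$
*is covered by $C(R/r)^{(D-|I|d)_+}$ balls of radius $r$.*

*Proof.* The case $I=\emptyset$ is clear. Otherwise let $E$ be the row space of $\nabla g^I(z_0)$, so that $\dim E^\perp=(D-|I|d)_+$. Choose $R_0$ so that $\|\nabla g-\nabla g(z_0)\|\le1/(2\Lambda)$ on $B_{R_0}(z_0)$.

Take $z,z'$ in the set, and write $z-z'=e+e'$ with $e\in E$ and $e'\in E^\perp$. Then
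$$2r\ge\|g^I(z)-g^I(z')\|\ge\frac{\|e\|}{\Lambda}-\frac{\|e\|+\|e'\|}{2\Lambda},$$
so $\|e\|\le4\Lambda r+\|e'\|$. Partition the possible $E^\perp$-components into $C(R/r)^{\dim E^\perp}$ cells of diameter $r$. The part of the set over each cell has diameter at most $Cr$. ∎

A ball of radius $Cr$ is covered by boundedly many balls of radius $r$, so constant factors in radii are immaterial.

Cover $\Omega'$ by boundedly many balls of radius $R_0$ and apply Lemma 1 to $f$. Since $f$ is Lipschitz and $\mu$ has bounded density, we get, for $r\le1$,
$$\{p\in\mathcal K^{+r}:\|p^I-y\|\le r\}\ \text{ is covered by } Cr^{-(D-|I|d)_+}\text{ balls of radius } r, \tag{1}$$
$$\mathbb P(\|X_v^I-y\|\le r)\le Cr^{\min\{|I|d,D\}}. \tag{2}$$
In particular, $X_v^I$ has a bounded density whenever $|I|d\le D$.

**Lemma 2.** *In the setting of Lemma 1, let $\mathcal T=g(B_R(z_0))^{+r}$. If $\tau$ has $j\ge2$ distinct entries, then*
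$$\mathbb P(X_\tau\in\mathcal T)\le CR^Dr^{\min\{k,(j-1)d\}}\le CR^Dr^{(j-1)\gamma_0}.$$
*The same bounds, without the factor $R^D$, hold for $\mathbb P(X_\tau\in\mathcal K^{+r})$.*

*Proof.* Let $I_1,\dots,I_j$ be the sets of positions held by the distinct vertices. The vectors $X_\tau^{I_i}$ are independent. If every $|I_i|d\le D$, then $X_\tau$ has a bounded density, and $\operatorname{vol}\mathcal T\le CR^Dr^k$.

Otherwise, say $|I_1|d>D$. By (2), $X_\tau^{I_1}$ lies in the projection of $\mathcal T$ with probability at most $CR^D$. Given $X_\tau^{I_1}$, Lemma 1 confines $X_\tau$ to boundedly many balls of radius $r$. Each of the other $j-1$ vertices then contributes a factor $Cr^d$.

The last claim follows by covering $\Omega'$ as before. ∎

### A.2 The list $\mathcal L$

The next bound is standard; compare [13]. We include a proof because we need uniform constants.

**Lemma 3.** *W.h.p. there is a block-diagonal orthogonal matrix $W$ such that $\max_\tau\|\hat X_\tau-WX_\tau\|\le C\sqrt{\log n/n}$.*

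*Proof.* Consider one graph, with latent matrix $\mathbf X$. Put $P=\mathbf X\mathbf X^T$ and $E=A-P$. The rows of $\mathbf X$ lie in the unit ball and have a bounded density, so $\lambda_d(P)\ge cn$ w.h.p. Also $\|E\|\le C\sqrt n$ w.h.p., by the standard bound for symmetric matrices with bounded independent entries. Hence $\hat S\succeq cnI$.

Let $U$ hold the top $d$ eigenvectors of $P$. The Davis–Kahan theorem gives $\|(I-UU^T)\hat U\|\le C/\sqrt n$. By Hoeffding's inequality, w.h.p. every row of $EU$ has norm at most $C\sqrt{\log n}$. Rows of $E$ have norm at most $\sqrt n$, so the same bound holds for the rows of $E\hat U$.

Now
$$\hat U\hat S^{1/2}=\mathbf XM+E\hat U\hat S^{-1/2},\qquad M=\mathbf X^T\hat U\hat S^{-1/2}.$$
Finally, $M^TM=I-\hat S^{-1/2}\hat U^TE\hat U\hat S^{-1/2}=I+O(n^{-1/2})$, so $M$ is within $O(n^{-1/2})$ of an orthogonal matrix. ∎

**Lemma 4.** *Suppose $u\xi^{\gamma_0}\to0$, and let $\eta=C\xi$ for a large enough constant $C$. W.h.p. $\mathcal L$ contains every true tuple in $\mathcal U^m$, and $X_\tau\in\mathcal K^{+\eta}$ for all $\tau\in\mathcal L$.*

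*Proof.* For large $n$ we have $nh^D\ge\log^2n$. Also $\xi=o(h)$ and $h^\beta+\sqrt{\log n/n}=o(\xi)$.

*Step 1: true tuples are listed.* By Assumption 2(i) and the Chernoff bound, w.h.p. every ball $B_h(Z_v)$ contains at least $nh^D/(2L)$ hidden states.

Take the Taylor polynomial of degree $\beta-1$ of $z\mapsto Wf(Z_v+z)$, and round its coefficients to $n^{-1}\mathbb Z$. The result is a patch. By Lemma 3, the true tuples of all states in $B_h(Z_v)$ fit it. A candidate clashes with at most $m$ true tuples, so every maximal non-clashing family has at least $nh^D/(2mL)$ members. The patch is therefore heavy.

*Step 2: heavy patches carry mass.* Fix a $1/n$-net, of polynomial size, of the block-diagonal orthogonal matrices. Consider all maps $g=W_0^Tg_0$ with $W_0$ in the net and $g_0$ a patch. These are polynomially many deterministic maps, each regular at $0$.

Put $\mathcal T_g=g(B_{2h}(0))^{+2\xi}$. If $W_0$ is the net point nearest to $W$, then every $\tau$ that fits $g_0$ has $X_\tau\in\mathcal T_g$.

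By Lemma 2, the expected number of false tuples with $X_\tau\in\mathcal T_g$ is
$$\lambda\le Cuh^D\sum_{j=2}^m(u\xi^{\gamma_0})^{j-1}=o(nh^D).$$
Tuples on disjoint vertex sets are independent. As in [14], the probability that $\mathcal T_g$ contains $J$ vertex-disjoint false tuples is therefore at most $\lambda^J/J!$. For $J=\lceil nh^D/(4m^3L)\rceil$ this is at most $e^{-c\log^2n}$.

In a non-clashing family, each vertex occurs in at most $m$ tuples. So a fraction $1/m^2$ of the false members can be chosen vertex-disjoint. Thus w.h.p., for all $g$, every non-clashing family in $\mathcal T_g$ has fewer than $nh^D/(4mL)$ false members.

If $F(\mathcal T_g)\le h^D/(8mL)$, then $\mathcal T_g$ also contains fewer than $nh^D/(4mL)$ true tuples, except with probability $e^{-c\log^2n}$. Hence w.h.p. every heavy patch yields a map $g$ with $F(\mathcal T_g)\ge ch^D$.

*Step 3: such a patch lies near $\mathcal K$.* The set $\mathcal T_g$ has diameter $O(h)$. By Lemma 1 with $I=[m]$, the set $\Omega\cap f^{-1}(\mathcal T_g)$ is covered by boundedly many balls of radius $h$. So it contains a point $z_0$ for which $G=f^{-1}(\mathcal T_g)\cap B_{2h}(z_0)$ has volume at least $ch^D$.

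Let the columns of $N$ be an orthonormal basis of the orthogonal complement of the range of $\nabla f(z_0)$. By the inverse function theorem, $(z,y)\mapsto f(z)+Ny$ has a local inverse $(\Psi,\Phi)$ on a ball of constant radius about $f(z_0)$. This inverse has bounded derivatives up to order $\beta$. Moreover $\Phi\circ f=0$ near $z_0$, and $\operatorname{dist}(p,\mathcal K)\le\|\Phi(p)\|$ for $p\in\mathcal T_g$.

For a large constant $C'$, choose $c(h/\xi)^D$ points $z_i\in G$ that are $C'\xi$-separated. Choose $x_i\in B_{2h}(0)$ with $\|f(z_i)-g(x_i)\|\le2\xi$. Since $f$ is bi-Lipschitz on $G$ and $g$ is Lipschitz, the balls $B_\xi(x_i)$ are disjoint. They fill a constant fraction of $B_{3h}(0)$, and $\|\Phi\circ g\|\le C\xi$ on them.

The Remez inequality [15] states that, for a convex body $B\subset\mathbb R^D$, a measurable set $E\subseteq B$ and a polynomial $q$ of degree at most $j$,
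$$\sup_B|q|\le(4D\operatorname{vol}B/\operatorname{vol}E)^j\sup_E|q|.$$
On $B_{3h}(0)$, each coordinate of $\Phi\circ g$ is within $Ch^\beta\le\xi$ of its Taylor polynomial of degree $\beta-1$. Hence $\|\Phi\circ g\|\le C\xi$ on the whole ball, and $\mathcal T_g\subseteq\mathcal K^{+\eta}$. ∎

### A.3 Proof of Theorem 1

The next two lemmas allow dependent latent vectors, with all blocks in the unit ball. A *latent* event or $\sigma$-field is one determined by variables drawn before the edges and the permutations.

**Lemma 5.** *Let $V\subseteq\mathcal U$ have size $j$, and let $\mathcal E$ be a latent event. Suppose that, given $(X_w)_{w\notin V}$, the law of $(X_v)_{v\in V}$ restricted to $\mathcal E$ has density at most $K^j$. Then*
$$\mathbb P(\mathcal E,\ \text{all of $V$ is correctly matched})\le(2^{md}K)^j/(j!)^{m-1}.$$

*Proof.* Reveal $X_w$ and every $\pi_a(w)$ for $w\notin V$. The remaining $mj$ labels can be grouped into tuples in $(j!)^{m-1}$ equally likely ways.

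Reveal also the vector $y\in[-1,1]^{mdj}$ of latent positions attached to these labels. The graphs then carry no further information. Under each grouping, $y$ has density at most $K^j$ on $\mathcal E$. For each $y$, the probabilities with which the algorithm outputs the different groupings sum to at most one. Integrate over $y$. ∎

**Lemma 6.** *Let $\mathcal G$ be a latent $\sigma$-field that determines the positions in graphs $2,\dots,m$, and also $J$ disjoint pairs in $\mathcal U$. Suppose that swapping any subset of these pairs changes the conditional law of $A^{(1)}$ by at most $\Delta$ in total variation. Then the conditional probability of a perfect matching is at most $2^{-J}+\Delta$.*

*Proof.* Reveal $\mathcal G$ and $\pi_2,\dots,\pi_m$, and reveal $\pi_1$ up to these swaps. There remain $2^J$ equally likely hypotheses with distinct correct outputs. Their observation laws are all within $\Delta$ of one fixed law. ∎

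**Part (a), accuracy.** Put $\sigma=n^{-1/2}$, and let $\zeta_v$ be i.i.d. uniform on $[-1,1]^{md}$. Let $\tilde{\mathbb P}$ be the model in which each $v\in\mathcal U$ uses $X_v+\sigma\zeta_v$ in place of $X_v$. By the ball condition, this vector has density at most $C\sigma^{-k}$.

Fix $\kappa\in(0,1)$ and put $j=\lceil\kappa u\rceil$. Let $\mathcal A$ be the event that at least $j$ vertices are correctly matched. Lemma 5 and a union bound over $V$ give
$$\tilde{\mathbb P}(\mathcal A)\le2^u\Big(\frac{C}{(j\sigma^{\gamma_0})^{m-1}}\Big)^j=e^{-\omega(u)}, \tag{3}$$
because $u\sigma^{\gamma_0}\to\infty$.

The two models differ in at most $mun$ edge probabilities, each by $O(\sigma)$. By Assumption 1, the joint laws of all variables satisfy $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})\le Cun\sigma^2=Cu$. Data processing gives
$$\mathbb P(\mathcal A)\le\frac{Cu+\log2}{\log(1/\tilde{\mathbb P}(\mathcal A))}\to0 .$$
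Since $\kappa$ is arbitrary, the expected accuracy tends to zero.

**Part (a), perfect matching.** If $\gamma=\gamma_0$ we are done, so let $\gamma=d/2$. Choose $r=o(n^{-1/2})$ with $u^2r^d\to\infty$, and partition the unit ball into $O(r^{-d})$ cells of diameter $r$.

Fix $J$, and split $\mathcal U$ into $J$ nearly equal groups. By the birthday bound, for which the uniform law is the worst case, w.h.p. each group contains two vertices whose first positions share a cell.

Let $\mathcal G$ be generated by all latent vectors. Swapping these pairs changes at most $2Jn$ edge probabilities, each by $O(r)$. Pinsker's inequality gives $\Delta\le Cr\sqrt{Jn}\to0$. Apply Lemma 6 and let $J\to\infty$.

**Part (b), construction.** Since $u\le n$ and $\beta\ge2$, either hypothesis forces $D>d$. We use the usual bump construction of nonparametric statistics.

Fix a small $\kappa>0$, and tile $\mathbb R^D$ by cubes $Q$ of side $b=\kappa n^{-1/D}$. The *core* of $Q$ is the concentric cube with a fraction $1-\kappa$ of its volume. By averaging over shifts of the tiling, we may assume that the cores have $\mu$-mass at least $1-\kappa$.

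Let $\varphi_Q$ be rescaled copies of one smooth $[0,1]$-valued bump, supported inside $Q$ and equal to one on its core. With $\zeta_Q$ i.i.d. uniform on $[-1,1]^{md}$, set
$$f_\zeta=f+\sigma\sum_Q\zeta_Q\varphi_Q,\qquad \sigma=c_\kappa b^\beta .$$
For a small enough $c_\kappa>0$, independent of $n$, every $f_\zeta$ lies in $\mathcal N_n(f)$. It suffices to bound the performance averaged over $\zeta$.

Call $v$ *good* if $Z_v$ lies in a core and no other hidden state lies in its cube. This fails with probability at most $\kappa+nLb^D\le C\kappa$. Given all hidden states, the good vertices have $X_v=f(Z_v)+\sigma\zeta_v$. Here the $\zeta_v$ are i.i.d. uniform and independent of the latent vectors of the vertices that are not good.

**Part (b), accuracy.** Let $\mathcal E$ be the event that all of $V$ is good. Given $(Z_w,X_w)_{w\notin V}$, the law of $(X_v)_{v\in V}$ restricted to $\mathcal E$ is dominated by the law of independent copies of $f(Z)+\sigma\zeta$. By (2), each copy has density at most $C\sigma^{-k}$.

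Since $u\sigma^{\gamma_0}\to\infty$, Lemma 5 and the computation in (3) show that w.h.p. fewer than $\kappa u$ good vertices are correctly matched. The expected accuracy is thus at most $C\kappa+o(1)$. Let $\kappa\to0$.

**Part (b), perfect matching.** Again we may assume $\gamma=d/2$. Choose $r=o(\sigma)$ with $u^2r^d\to\infty$. Call a pair $\{v,w\}$ *close* if $\|f^{(1)}(Z_v)-f^{(1)}(Z_w)\|\le r$.

A pair is close with probability at least $cr^d$, by Cauchy–Schwarz over cells. Given $Z_v$, it is close with probability at most $Cr^d$, by (2). By Chebyshev's inequality, w.h.p. each of $J$ nearly equal groups contains at least half its expected number of close pairs.

The probability that $\{v,w\}$ is close and $v$ is not good is at most
$$Cr^d\,(\kappa+nLb^D+b^{D-d}).$$
The three terms account for $Z_v$ missing the cores, a third state lying in its cube, and $Z_w$ lying in its cube. The last uses Lemma 1. Since $D>d$, Markov's inequality shows that each group contains a close pair of good vertices with probability at least $1-C\kappa-o(1)$.

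Let $\mathcal G$ be generated by all hidden states and by blocks $2,\dots,m$ of the $\zeta_Q$. Given $\mathcal G$, the first positions of the selected vertices are independent of each other and of all other positions. They are uniform on cubes of side $2\sigma$, whose centers differ by at most $r$ within each pair.

So $\Delta\le CJr/\sigma\to0$. By Lemma 6, the success probability is at most $2^{-J}+CJ\kappa+o(1)$. Let $\kappa\to0$ and then $J\to\infty$. ∎

### A.4 Proof of Theorem 2

Both hypotheses imply $u\xi^{\gamma_0}\to0$, so Lemma 4 applies. Call $\tau\in\mathcal U^m$ *plausible* if $X_\tau\in\mathcal K^{+\eta}$.

On the event of Lemma 4, the loop in step v outputs only true tuples. Indeed, by induction, the true tuple of every remaining vertex stays in the list.

**Part (a).** By Lemma 2, the expected number of plausible false tuples is at most $Cu\sum_{j=2}^m(u\eta^{\gamma_0})^{j-1}=o(u)$. Every vertex that occurs in none of them is correctly matched.

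**Part (b).** Put $\theta=u\eta^\gamma$, so that $\theta\to0$. Since $k\ge(m-1)\gamma$ and $d\ge2\gamma$,
$$\min\{k,jd\}\ge(j+1)\gamma\qquad\text{for }1\le j\le m-2. \tag{4}$$
By Lemma 2 and (4), the expected number of plausible false tuples with a repeated entry is $O(\theta^2)$. We may assume that there are none.

Suppose the loop stops with vertices remaining. Then every remaining vertex is the first entry of a remaining false tuple. We can therefore build a sequence of plausible false tuples $\tau^1,\tau^2,\dots$ with $\tau^{i+1}_1=\tau^i_m$.

Stop at the first tuple $\tau^{\ell+1}$, $\ell\ge1$, that brings only $j\le m-2$ new vertices. The sequence then has $\nu=1+\ell(m-1)+j$ vertices. We claim that any fixed sequence of this form is plausible with probability at most
$$C^{\ell+1}\eta^{\gamma\nu}. \tag{5}$$

Consider a tuple with distinct entries, and condition on all but $i$ of its vertices. By (1) and the bounded densities of single blocks, it is plausible with conditional probability at most
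$$C\eta^{\,id-(D-(m-i)d)_+}=C\eta^{\min\{k,id\}}.$$
Expose the vertices in order. Each of $\tau^1,\dots,\tau^\ell$ contributes a factor $C\eta^k\le C\eta^{(m-1)\gamma}$. If $j\ge1$, the last tuple contributes $C\eta^{(j+1)\gamma}$ by (4), and (5) follows.

If $j=0$, we treat the last two tuples together. Condition on $\tau^\ell_1$ and all earlier vertices. The first $m-1$ blocks of $X_{\tau^\ell}$ must lie in the corresponding projection of $\mathcal K^{+\eta}$. By (1) with $I=\{1\}$, this has probability at most $C\eta^{(k-d)_+}$.

Next condition on every vertex except $v=\tau^\ell_m=\tau^{\ell+1}_1$. By (1) with $|I|=m-1$, the two tuples confine each of $X_v^{(m)}$ and $X_v^{(1)}$ to $C\eta^{-(d-k)_+}$ balls of radius $\eta$. By (2) with $I=\{1,m\}$, the two tuples together contribute $C\eta^e$, where
$$e=(k-d)_+-2(d-k)_++\min\{2d,D\}.$$

- If $k\le d$, then $D\ge(m-1)d\ge2d$ because $m\ge3$. So $e=2k$.
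- If $k>d$, then $e=\min\{k+d,(m-1)d\}$.

In both cases $e\ge m\gamma$. Since $\nu=(\ell-1)(m-1)+m$, this proves (5).

For given $(\ell,j)$ there are at most $(2\nu)^mu^\nu$ sequences. The probability that any of them is plausible is thus at most
$$\sum_{\ell\ge1}\sum_{j=0}^{m-2}(2\nu)^mC^{\ell+1}\theta^\nu\to0 .\qquad∎$$

### A.5 Proof of Theorem 3

Here $\gamma_0=k\le d$ and $2\gamma=k+\min\{k,d-k\}$. Define
$$\Gamma(r)=\operatorname{vol}\{(x,x',y,y'):\ (x,y),(x',y),(x,y'),(x',y')\in\mathcal K^{+r}\}.$$

**Lemma 7.** *If $u\eta^k\to0$ and $u^2\eta^{-2k}\Gamma(3\eta)\to0$, then `RelMatch` is perfect w.h.p.*

*Proof.* Lemma 4 applies. If the loop in step v stops early, there are distinct vertices $v_1,\dots,v_\ell$, $\ell\ge2$, such that every pair $(v_i,v_{i+1})$ is plausible, with indices taken modulo $\ell$.

Add independent uniform noise from $B_\eta(0)$ to each $X_{v_i}$, and call the result $(x_i,y_i)$. By (2), its density is at most $C\eta^{-k}\mathbf 1_{\mathcal K^{+\eta}}$. Plausibility implies $(x_i,y_{i+1})\in\mathcal K^{+3\eta}$.

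Let $\mathcal R$ be the integral operator on $L^2(\mathbb R^d)$ with kernel $\mathbf 1_{\mathcal K^{+3\eta}}$. As in [6], monotonicity of Schatten norms bounds the probability of a fixed cycle by
$$(C\eta^{-k})^\ell\operatorname{tr}\big[(\mathcal R^*\mathcal R)^\ell\big]\le(C\eta^{-k})^\ell\big(\operatorname{tr}\big[(\mathcal R^*\mathcal R)^2\big]\big)^{\ell/2}=\big(C^2\eta^{-2k}\Gamma(3\eta)\big)^{\ell/2}.$$
Multiply by $u^\ell$ and sum over $\ell\ge2$. ∎

**Part (a).** By (1), fixing either block leaves a slice of $\mathcal K^{+r}$ of volume at most $Cr^k$. So $\Gamma(r)\le Cr^{3k}$, and Lemma 7 gives the first claim.

For the shared-coordinate model, choose $r=o(n^{-1/2})$ with $u^2r^k\to\infty$. Let $\mathcal G$ be generated by the positions in graph 2. By the birthday bound, w.h.p. there are $J$ disjoint pairs whose $Y_0$-values are within $r$.

The $Y_1$-values are i.i.d. given $\mathcal G$. Swapping a pair therefore has the same effect in law as swapping only its $Y_0$-values. Hence $\Delta\le Cr\sqrt{Jn}\to0$. Apply Lemma 6 and let $J\to\infty$.

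**Part (b).** Take $\rho$ small enough that one set $\Omega'$ serves for all the maps involved, and write $\Gamma_T$ for the function $\Gamma$ of $f_T$. We show that, for almost every $T$ with $\|T\|\le t_0$,
$$\Gamma_T(r)\le C_T\,r^{2k+2\gamma}\log^4(1/r)\qquad\text{for } r\le1/4. \tag{6}$$
Every $f'\in\mathcal N_n(f_T)$ is within $\eta$ of $f_T$, so its value of $\Gamma(3\eta)$ is at most $\Gamma_T(4\eta)$. Thus (6) and Lemma 7 prove the theorem.

If $k=d$, then (6) follows from part (a), so assume $k<d$. We average over $T$, in the manner of projection theorems such as [16].

The map $(x,y)\mapsto(x,y+T(x,y))$ sends $f_T(\Omega')$ onto $\mathcal K$ and is Lipschitz on bounded sets. So any $(x,y)$ within $r$ of $f_T(\Omega')$ lies in a fixed ball and satisfies
$$y+T(x,y)\in H(x):=\{w:(x,w)\in\mathcal K^{+Cr}\}.$$

We first show that, for all $R>0$ and $w_0$,
$$\operatorname{vol}\big(H(x)\cap B_R(w_0)\big)\le Cr^kR^{d-k}. \tag{7}$$
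This is trivial for $R\le r$, and follows from (1) for $R\ge R_0$. In between, Lemma 1 with $I=\{1,2\}$ confines the relevant states $z\in\Omega'$ to boundedly many balls of radius $R$. Lemma 1 with $I=\{1\}$ then confines them to $C(R/r)^{d-k}$ balls of radius $r$, which gives (7).

Tiling $\mathbb R^d$ by cubes of side $\sigma$ and using (7), we see that a Gaussian vector with covariance $\sigma^2I$ and any mean lies in $H(x)$ with probability at most $C(r/\sigma)^k$.

Let $T$ have i.i.d. standard normal entries. Put $\bar x=(1,x)$, and let $x^\perp$ be the component of $(1,x')$ orthogonal to $\bar x$. On bounded sets, $\|x^\perp\|\ge c\|x-x'\|$. Define $\bar y$ and $y^\perp$ in the same way.

Gram–Schmidt turns the four tensors defining $T(x,y)$, $T(x',y)$, $T(x,y')$, $T(x',y')$ into
$$\bar x\otimes\bar y,\qquad x^\perp\otimes\bar y,\qquad \bar x\otimes y^\perp,\qquad x^\perp\otimes y^\perp .$$
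So each of these four Gaussian vectors is isotropic given the previous ones. Their conditional standard deviations are at least
$$c,\qquad c\|x-x'\|,\qquad c\|y-y'\|,\qquad c\|x-x'\|\|y-y'\|.$$

We use the Gaussian bound with exponent $k$ for the first three vectors. For the fourth we may use any exponent $q\in[0,k]$, since a probability is at most one. Integrating over the fixed ball gives
$$\mathbb E\big[\Gamma_T(r)\mathbf 1_{\|T\|\le t_0}\big]\le Cr^{3k+q}\Big(\int_{B_C(0)\subset\mathbb R^d}\|w\|^{-k-q}\,dw\Big)^2 .$$

Take $q=\min\{k,d-k\}-1/\log(1/r)$. The integral is then at most $C\log(1/r)$, so the expectation is at most $Cr^{2k+2\gamma}\log^2(1/r)$. Therefore
$$\sum_{i\ge2}i^{-4}\,2^{i(2k+2\gamma)}\,\Gamma_T(2^{-i})<\infty$$
for almost every $T$ with $\|T\|\le t_0$. Since $\Gamma_T$ is nondecreasing, (6) follows. ∎

**The point–line example.** Undo $\iota$, and write $y=(b,w)$, $y'=(b',w')$ and $\delta=x-x'$. The four conditions defining $\Gamma(r)$ confine each of $b$ and $b'$ to an interval of length $O(r)$. They also force $|\delta_1+w\delta_2|\le Cr$ and $|(w-w')\delta_2|\le Cr$. Hence $\Gamma(r)\le Cr^4\log(1/r)$.

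For three independent copies, $\Gamma(r)\le Cr^{12}\log^3(1/r)$. Both bounds imply (6), so Lemma 7 and Theorem 1(a) give the claims of Section 3.2.
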